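# The curse of dimensionality in kernel-based covariate balancing: minimax rates and the root-$N$ threshold for tensor-product Sobolev spaces

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study estimation of an average treatment effect when the outcome regression lies in the unit ball of a tensor-product Sobolev space, with any number of covariates and an importance factor $\gamma_j$ for the $j$th covariate. We assume overlap, bounded error variance and a covariate density bounded above and below, but no smoothness of the propensity score or the density. For periodic spaces, uniformly in the dimension and the factors, the minimax error from $N$ observations is $N^{-1/2}+\mu_N^{1/2}$, where $\mu_N$ is the $N$th eigenvalue of the kernel, up to logarithms and an arbitrarily small power of $N$ in the index. A slightly weaker version holds for nonperiodic spaces when $\gamma_j\to0$. For both kinds of space, root-$N$ estimation uniformly in the dimension is possible if and only if $n\mu_n$ is uniformly bounded. When $\gamma_j=O\{1/(j\log j)\}$, this means that $\kappa\sum_{j\le d}\gamma_j-\log\log d$ is bounded above, where $\kappa$ is the trace of the one-dimensional kernel. The lower bounds cover all estimators, and the upper bounds are attained by balancing weights that do not use the outcomes.

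*Some key words:* Average treatment effect; Covariate balance; Minimax lower bound; Reproducing-kernel Hilbert space; Tractability.

## 1. INTRODUCTION

Unconfoundedness is usually credible only after adjustment for many covariates. If the propensity score is unknown and unrestricted, such adjustment requires assumptions on the outcome regression (Robins & Ritov, 1997). Wong & Chan (2018) assumed that the regression belongs to a tensor-product Sobolev space, and obtained a root-$N$ consistent estimator by balancing that space. They argued that avoiding smoothness conditions on the propensity score reduces exposure to the curse of dimensionality, and suggested modifying the kernel to reflect the importance of each covariate. Their theory is for fixed dimension. It does not say how many covariates can be adjusted for, how quickly their importance must decline, or whether some other estimator could do better.

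Subsequent root-$N$ theory for balancing a fixed function class rests on bounded kernels or Donsker conditions; see Kallus (2020), Hirshberg & Wager (2021) and Hirshberg et al. (arXiv:1901.10296). For product kernels, boundedness in all dimensions means $\sum_j\gamma_j<\infty$, the condition found by Sloan & Woźniakowski (1998) for dimension-free quasi-Monte Carlo integration. On the negative side, the mixture argument of Robins et al. (2009), transferred to eigenvalues $\mu_n=n^{-\beta}$ with $\beta<1$, gives the lower bound $N^{-\beta/(1+\beta)}$, whereas balancing attains $N^{-\beta/2}$. Stronger lower bounds are available for discrete covariates (Zeng et al., arXiv:2405.00118). They match moments within small cells, and so need functions that can be localized to such cells. Functions of low interaction order in many covariates cannot be localized in this way.

We close this polynomial gap by showing that the slower rate is the true one. Estimating the treatment effect is essentially as hard as approximating the whole regression function from an $N$-dimensional linear space. The proof uses a prior under which the likelihood reduces to a Gaussian integral, even though the covariates are not Gaussian. We then locate the root-$N$ threshold exactly. It lies strictly beyond $\sum_j\gamma_j<\infty$, so efficient estimation by weighting alone is possible for some classes whose kernel is infinite on the diagonal.

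## 2. COVARIATE FUNCTIONAL BALANCING IN ARBITRARY DIMENSION

### 2·1. *Preliminaries*

The observations $(T_i,Y_i,X_i)$ $(i=1,\ldots,N)$ are independent and identically distributed. Here $X\in[0,1]^d$, $Y=TY(1)+(1-T)Y(0)$, and $T$ is independent of the potential outcomes given $X$. Write $\pi(x)=\mathrm{pr}(T=1\mid X=x)$, $m(x)=E\{Y(1)\mid X=x\}$ and $\varepsilon=Y(1)-m(X)$. We study $\theta=E\{Y(1)\}$. For the average treatment effect, the upper bounds apply to each arm, and the lower bounds apply with $Y(0)=0$.

For an integer $\ell\ge1$, let $k$ be one of the kernels

$$
k_0(x,y)=2\sum_{h\ge1}\frac{\cos\{2\pi h(x-y)\}}{(2\pi h)^{2\ell}},\qquad 
k_1(x,y)=k_0(x,y)+\sum_{r=1}^{\ell}\frac{B_r(x)B_r(y)}{(r!)^2},
$$

where $B_r$ is the $r$th Bernoulli polynomial. We call these the periodic and nonperiodic cases. The kernel $1+k_1$ generates the Sobolev norm used by Wong & Chan (2018); see Wahba (1990). Let $\lambda_1\ge\lambda_2\ge\cdots>0$ and $e_1,e_2,\ldots$ be the eigenvalues and orthonormal eigenfunctions of $k$, and put $\kappa=\sum_r\lambda_r<1$. Together with $e_0=1$, these functions form a basis of $L^2[0,1]$.

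Given importance factors $1\ge\gamma_1\ge\gamma_2\ge\cdots>0$, define

$$
K(x,y)=\prod_{j=1}^d\{1+\gamma_jk(x_j,y_j)\}.
$$

Let $\nu$ be the uniform distribution and $\|\cdot\|_2$ the norm of $L^2(\nu)$. The eigenfunctions and eigenvalues of $K$ are $\phi_h(x)=\prod_je_{h_j}(x_j)$ and $\mu_h=\prod_{j:h_j\ne0}\gamma_j\lambda_{h_j}$. We relabel them as $\phi_1=1,\phi_2,\ldots$ and $1=\mu_1\ge\mu_2\ge\cdots$, breaking ties by increasing $\sum_jh_j$. In the periodic case we use instead, within each eigenspace, the basis formed by $2^{1/2}\cos(2\pi h^{\mathrm T}x)$ and $2^{1/2}\sin(2\pi h^{\mathrm T}x)$ with $h\in\mathbb Z^d$, so that $\phi_j^2\le2$. The unit ball of the space is

$$
\mathcal F=\Big\{\sum_jb_j\phi_j:\ \sum_jb_j^2/\mu_j\le1\Big\}.
$$

Fix a constant $C\ge3$ that does not depend on $d$.

*Assumption* 1. The propensity score satisfies $C^{-1}\le\pi(x)\le1-C^{-1}$.

*Assumption* 2. The covariates have an unknown density $p$ with respect to $\nu$, and $C^{-1}\le p\le C$.

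*Assumption* 3. The function $m$ lies in $\mathcal F$.

*Assumption* 4. The errors satisfy $E(\varepsilon^2\mid X)\le1$.

Let $R_N(d)=\inf_{\hat\theta}\sup E|\hat\theta-\theta|$, where the infimum is over all estimators and the supremum is over the laws satisfying Assumptions 1–4. Put $R_N^*=\sup_dR_N(d)$ and $\mu_n^*=\sup_d\mu_n$. If $\gamma_j\to0$, the model also makes sense for $d=\infty$. The multi-indices then have finite support, the eigenvalues are $\mu_n^*$, and $\mathcal F$ is a subset of $L^2(\nu)$.

### 2·2. *Construction of the method*

As in Wong & Chan (2018), the imbalance and the variability of weights $w_i$ $(i:T_i=1)$ are measured by

$$
S_N(w,u)=\Big\{\frac1N\sum_{i=1}^N(T_iw_i-1)u(X_i)\Big\}^2,\qquad V_N(w)=\frac1N\sum_{i=1}^NT_iw_i^2 .
$$

For a truncation level $n$, let $\hat w$ minimize

$$
F_n(w)=\sum_{j=1}^n\mu_jS_N(w,\phi_j)+\zeta_nV_N(w),\qquad \zeta_n=N^{-1}+\mu_{n+1}, \tag{1}
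$$

over real weights, and put $\hat\theta_n=N^{-1}\sum_iT_i\hat w_iY_i$. The first term of (1) is the largest imbalance over the part of $\mathcal F$ spanned by $\phi_1,\ldots,\phi_n$. The minimizer solves a linear system, and its entries may be negative.

Criterion (1) is the quadratic criterion of Kallus (2020) and Hirshberg et al. (arXiv:1901.10296), applied to a truncated kernel. It thus lies between kernel balancing and the sieve balancing of Chan et al. (2016). Remark 2 explains why the truncation is needed.

### 2·3. *Theoretical properties*

THEOREM 1. *Fix $\delta\in(0,1)$.*

(i) *In the periodic case there are $c$ and $N_0$, depending only on $C$ and $\delta$, such that for all $N\ge N_0$ and all $d$, $\ell$ and $(\gamma_j)$,*

$$
c^{-1}\Big\{N^{-1/2}+(\log N)^{-c}\mu^{1/2}_{\lceil N^{1+\delta}\rceil}\Big\}\le R_N(d)\le c\Big\{N^{-1/2}+\mu^{1/2}_{\lceil N/(c\log N)\rceil}\Big\}.
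$$

(ii) *In the nonperiodic case, fix $\ell$ and a sequence $\gamma_j\to0$. There are $c$ and $N_0$ such that for all $N\ge N_0$ and all $d$,*

$$
c^{-1}\Big\{N^{-1/2}+N^{-\delta}\mu^{1/2}_{\lceil N^{1+\delta}\rceil}\Big\}\le R_N(d)\le c\Big\{N^{-1/2}+\mu^{1/2}_{\lceil N^{1-\delta}\rceil}\Big\}.
$$

*Both upper bounds are attained by $\hat\theta_n$, with $n$ given in §S1·1.*

Thus, within the precision of the theorem, neither outcome regression nor higher-order bias correction improves on weighting. The main step is a lower bound for linear outcome models on an arbitrary probability space $(\mathcal X,\nu)$.

PROPOSITION 1. *Fix $\delta>0$ and $r\ge2$. Let $\psi_1,\ldots,\psi_D$ be orthonormal in $L^2(\nu)$, and put $\Phi=D^{-1/2}(\psi_1,\ldots,\psi_D)^{\mathrm T}$. Suppose that*

$$
D\ge N^{1+\delta},\qquad |\Phi(x)|=1\ \ (x\in\mathcal X),\qquad \iint|\Phi(x)^{\mathrm T}\Phi(y)|^r\,d\nu(x)\,d\nu(y)\le N^{-3}. \tag{2}
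$$

*Replace Assumption 3 by the conditions $m\in\mathrm{span}(\psi_1,\ldots,\psi_D)$ and $\|m\|_2\le\epsilon$. There are $c$ and $N_0$, depending only on $\delta$ and $r$, such that for $N\ge N_0$ the minimax error is at least $\epsilon(\log N)^{-c}$. If the lower bound on $p$ is removed from Assumption 2, it is at least $\epsilon/c$.*

For example, let $\nu$ be uniform on $\{-1,1\}^D$ and $\psi_j(x)=x_j$. If $D\ge N^{1+\delta}$, then (2) holds with $r=8$ for large $N$. Hence a correctly specified linear model with coefficients in the Euclidean unit ball permits no polynomial rate of convergence.

The closest precursor of Proposition 1 is due to Verzelen & Gassiat (2018). For a Gaussian design with unknown covariance, they showed that the proportion of explained variance cannot be estimated consistently in dimension $N^{1+\delta}$. We borrow their ideas of hiding the signal among a few random directions with different variances, and of absorbing a normalizing constant into the prior. Here the features are not Gaussian, overlap must hold, and the density must remain within constant factors of a prescribed one.

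### 2·4. *The root-$N$ threshold and efficiency*

The next result has no logarithmic or polynomial slack.

THEOREM 2. *In both the periodic and the nonperiodic case, $R_N^*=O(N^{-1/2})$ if and only if $\sup_nn\mu_n^*<\infty$. This rate is then attained by $\hat\theta_N$. If $n\mu_n^*\to0$ and $d=\infty$, then under every fixed law satisfying Assumptions 1–4,*

$$
\hat\theta_N-\theta=\frac1N\sum_{i=1}^N\Big\{m(X_i)-\theta+\frac{T_i\varepsilon_i}{\pi(X_i)}\Big\}+o_p(N^{-1/2}). \tag{3}
$$

The summand in (3) is the efficient influence function (Hahn, 1998). The two theorems translate into explicit conditions on the importance factors.

COROLLARY 1. *The following statements hold in both cases.*

(i) *We have $R_N^*\to0$ if and only if $\gamma_j\to0$.*

(ii) *If $\gamma_j=j^{-\beta+o(1)}$ with $\beta>0$, then $R_N^*=N^{-\min(\beta,1)/2+o(1)}$.*

(iii) *Suppose that $\gamma_j=O\{1/(j\log j)\}$, and put $\Lambda_d=\kappa\sum_{j\le d}\gamma_j-\log\log d$. Then $R_N^*=O(N^{-1/2})$ if and only if $\limsup_d\Lambda_d<\infty$. If $\Lambda_d\to-\infty$, then $n\mu_n^*\to0$, so (3) holds with infinitely many covariates.*

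*Remark* 1. For the second-order Sobolev space in the numerical work of Wong & Chan (2018), $\kappa=31/360$. If $\gamma_j=a/(j\log j)$ for large $j$, dimension-free root-$N$ estimation is possible exactly when $a\le360/31$, and weighting is efficient when $a<360/31$. For every $a>0$ we have $\sum_n\mu_n^*=\infty$, so the infinite-dimensional class is not Donsker.

*Remark* 2. Balancing the whole space can be far worse than balancing its leading part. In the periodic case, $K(x,x)=\tau_d=\prod_{j\le d}(1+\kappa\gamma_j)$ and $E\{K(X_1,X_2)^2\}\le C^2\tau_d$. If $N^2=o(\tau_d)$, the Gram matrix divided by $\tau_d$ is therefore within $o_p(1)$ of the identity in operator norm. The minimizer of the untruncated version of (1), with any nonnegative penalty, is then constant up to $o_p(1)$ in mean square, and makes no adjustment for the covariates. For $\gamma_j=j^{-\beta}$ with $\beta<1$, this persists up to sample sizes $\exp(cd^{1-\beta})$ for some $c>0$. The truncated estimator has error $N^{-\beta/2+o(1)}$ in every dimension.

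*Remark* 3. Assumption 2, with $C$ free of $d$, limits the dependence among covariates. The lower bounds extend automatically to any larger model, and the positive part of Theorem 2 uses only $p\le C$. The lower bounds do use the fact that $p$ is unknown. We have not determined the logarithmic factors in Theorem 1, and the constants in its lower bounds are very large.

## SUPPLEMENTARY MATERIAL

## S1. PROOFS AND TECHNICAL RESULTS

Below, $c$ denotes a positive constant that may change between appearances. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### S1·1. *Proof of the upper bounds in Theorem* 1

LEMMA S1. *Under Assumptions 1–4, $E|\hat\theta_n-\theta|\le c[E\{F_n(\hat w)\}+\zeta_n]^{1/2}$, where $c$ depends only on $C$.*

*Proof.* We use the decomposition of Wong & Chan (2018),

$$
\hat\theta_n-\theta=\frac1N\sum_i(T_i\hat w_i-1)m(X_i)+\frac1N\sum_iT_i\hat w_i\varepsilon_i+\frac1N\sum_i\{m(X_i)-\theta\}. \tag{S1}
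$$

Let $m_n$ be the projection of $m$ on the span of $\phi_1,\ldots,\phi_n$, so that $\|m-m_n\|_2^2\le\mu_{n+1}$. By the Cauchy–Schwarz inequality,

$$
S_N(\hat w,m_n)\le\sum_{j\le n}\mu_jS_N(\hat w,\phi_j),\qquad 
S_N(\hat w,m-m_n)\le\{2V_N(\hat w)+2\}\frac1N\sum_i(m-m_n)^2(X_i). \tag{S2}
$$

The last average has mean at most $C\mu_{n+1}$. The second and third terms of (S1) have second moments at most $E\{V_N(\hat w)\}/N$ and $C/N$. The result follows from $\zeta_nV_N\le F_n$ and another use of the Cauchy–Schwarz inequality. □

LEMMA S2. *If $\sup_x\sum_{j\le n}\phi_j(x)^2\le N/(24C^2\log N)$, then $E\{F_n(\hat w)\}\le c\zeta_n$, where $c$ depends only on $C$.*

*Proof.* Put $\phi=(\phi_1,\ldots,\phi_n)^{\mathrm T}$, $b=N^{-1}\sum_i\phi(X_i)$ and $G=N^{-1}\sum_iT_i\phi(X_i)\phi(X_i)^{\mathrm T}$. Then $n\le N$, $|b|^2\le N$ and $E(G)\succeq C^{-2}I$. Bessel's inequality gives $E|b|^2\le C+1$.

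By the matrix Chernoff inequality (Tropp, 2012), $G\succeq I/(2C^2)$ except on an event of probability at most $nN^{-3}\le N^{-2}$. Off that event, the weights $w_i=\phi(X_i)^{\mathrm T}G^{-1}b$ balance $\phi$ exactly and have $V_N(w)\le2C^2|b|^2$. On it, $F_n(0)\le|b|^2\le N$. □

In the periodic case, take $n=\lfloor N/(48C^2\log N)\rfloor$ and apply the two lemmas.

In the nonperiodic case, $k_1-k_0$ is positive semidefinite of rank $\ell$. Writing $\lambda_r^0$ for the eigenvalues of $k_0$, we obtain from Weyl's inequalities that

$$
\lambda_r^0\le\lambda_r\le c\lambda_r^0\asymp r^{-2\ell}. \tag{S3}
$$

Every $f$ in the span of $e_1,\ldots,e_r$ therefore satisfies $\|f^{(\ell)}\|_2\le cr^\ell\|f\|_2$. The Gagliardo–Nirenberg inequality gives $\|f\|_\infty^2\le Br\|f\|_2^2$ for a constant $B\ge1$, or equivalently $\sum_{s=1}^re_s(x)^2\le Br$.

Let $n$ be the smaller of $\lceil N^{1-\delta}\rceil$ and $\#\{j:\mu_j\ge N^{-1}\}$. The set of the first $n$ multi-indices is closed under decreasing a coordinate. Summing over one coordinate at a time thus gives $\sum_{j\le n}\phi_j(x)^2\le B^{\omega}n$, where $\omega$ is the largest support size of a multi-index with $\mu_h\ge N^{-1}$. Since $N^{-1}\le\gamma_1\cdots\gamma_\omega$ and $\gamma_j\to0$,

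$$
\omega=o(\log N)\quad\text{uniformly in }d. \tag{S4}
$$

Lemma S2 therefore applies for large $N$, and $\zeta_n\le2N^{-1}+\mu_{\lceil N^{1-\delta}\rceil}$. □

### S1·2. *A reduction to testing*

Let $W$ be a random parameter that determines a probability density $q_W$, a function $m_W$ and a function $s_W$ with $|s_W|\le1$. Given $W$, draw $2N$ points independently from $q_W$, and allocate each by a fair coin to a set $\mathcal A$ or a set $\mathcal B$. A point $x$ in $\mathcal A$ is recorded as a treated unit, with outcome $\pm m_W(x)$ plus standard normal noise. A point $x$ in $\mathcal B$ is recorded as a control with probability $\{3+s_W(x)\}/4$, and is otherwise discarded. Let $\mathbb Q_+$ and $\mathbb Q_-$ be the laws of the recorded data under the two signs, with $W$ integrated out.

LEMMA S3. *Let $N\ge10$, and suppose that the total variation distance between $\mathbb Q_+$ and $\mathbb Q_-$ is at most $1/10$. Suppose also that, with probability at least $9/10$, both $\pm m_W$ are admissible regressions, $1/2\le q_W\le2$, and $\int m_Wq_W(7+s_W)\,d\nu\ge\Delta>0$. Then the minimax error is at least $\Delta/32$. The condition $q_W\ge1/2$ is unnecessary if $p$ need not be bounded below.*

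*Proof.* Continue the sampling indefinitely. Given $W$, the recorded units are independent, with covariate density proportional to $q_W(7+s_W)$ and propensity score $4/(7+s_W)\in[1/2,2/3]$. On the stated event the density lies in $[3/8,8/3]$, and $\pm\theta\ge\Delta/8$ under the respective signs.

Each point is recorded with probability at least $3/4$. By Hoeffding's inequality, the first $2N$ points yield $N$ records with probability at least $1-e^{-N/4}$. Any test of the sign based on $N$ records therefore has error probabilities that sum to at least $9/10-2e^{-N/4}$. After the exceptional values of $W$ are removed, the sum still exceeds $1/2$. Taking the sign of $\hat\theta$ as the test shows that $\mathrm{pr}(|\hat\theta-\theta|\ge\Delta/8)\ge1/4$ under some admissible law. □

LEMMA S4. *Suppose two centred Gaussian laws have covariance matrices with the same two diagonal blocks, both $\succeq\sigma I$, and with off-diagonal blocks $\Omega$ and $-\Omega$ respectively. Their total variation distance is at most $2^{1/2}\|\Omega\|_F/\sigma$.*

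*Proof.* After whitening the diagonal blocks, the off-diagonal blocks are $\pm R$ with $\|R\|_F\le\|\Omega\|_F/\sigma$. We may assume $\|R\|_F^2\le1/2$, since otherwise the bound exceeds one. The Kullback–Leibler divergence of either law from the standard normal law is $-\frac12\log\det(I-RR^{\mathrm T})\le\|R\|_F^2$. Pinsker's inequality completes the proof. □

### S1·3. *Proof of Proposition* 1

LEMMA S5. *Assume (2). Let $X_1,\ldots,X_{2N}$ be independent with a common density at most $2$, and put $M_{ij}=\Phi(X_i)^{\mathrm T}\Phi(X_j)$. There is $\xi>0$, depending only on $\delta$ and $r$, such that $E\|M-I\|\le N^{-2\xi}$ for $N\ge N_0(\delta,r)$.*

*Proof.* We follow the decoupling argument of Vershynin (2012). Put $\eta=N^{-1/(2r)}$. By (2) and Markov's inequality, the squares of the off-diagonal entries that exceed $\eta$ in modulus have expected sum at most $16N^{-1/2}$. Given $X_i$, the remaining squares in row $i$ are independent, lie in $[0,\eta^2]$, and have means at most $2/D$. Bounding their moment generating functions at $\eta^{-2}$ yields

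$$
E\max_i\sum_{j\ne i}M_{ij}^2\le\eta^2\log(2N)+8N/D+16N^{-1/2}. \tag{S5}
$$

Let $\Psi$ have rows $\Phi(X_i)^{\mathrm T}$. Since $M-I$ has zero diagonal, averaging over subsets $S$ gives $E\|M-I\|\le4\max_SE\|\Psi_S\Psi_{S^c}^{\mathrm T}\|$.

Independent positive semidefinite matrices $H_i$ of order at most $2N$ satisfy

$$
E\Big\|\sum_iH_i\Big\|\le2\Big\|\sum_iE(H_i)\Big\|+c(\log N)\,E\max_i\|H_i\|
$$

(Tropp, 2016). Condition on the points in $S^c$, and apply this to $H_i=\Psi_{S^c}\Phi(X_i)\Phi(X_i)^{\mathrm T}\Psi_{S^c}^{\mathrm T}$ $(i\in S)$. Each conditional mean has norm at most $2\|M\|/D$. Writing $x=E\|M-I\|$, we obtain

$$
x^2\le c(N/D)(1+x)+c(\log N)\,E\max_i\sum_{j\ne i}M_{ij}^2 .
$$

The claim follows from (S5) and $N/D\le N^{-\delta}$. □

*Proof of Proposition* 1. Put $L=\lceil1/\xi\rceil$, $\alpha=1/(8L^2\log N)$ and $\alpha_l=l\alpha$ $(l=1,\ldots,L)$. All limits below are uniform over systems satisfying (2).

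*Step* 1: *a rational function that is flat at one.* Define

$$
H(y)=1-\frac{(1-y)^L}{\prod_{l=1}^L(1+\alpha_ly)}=\sum_{l=1}^L\frac{c_ly}{1+\alpha_ly},\qquad 
c_l=\frac{\alpha_l(1+1/\alpha_l)^L}{\prod_{j\ne l}(1-j/l)}.
$$

The partial fraction expansion is valid because $H(0)=0$ and $H$ is bounded at infinity. Let $\rho=1/\sum_l|c_l|$. From $H(1)=1$ and the formula for $c_l$, we have $\alpha^{L-1}/c\le\rho\le1$. Define unit vectors $u,v\in\mathbb R^L$ by $v_l=(\rho|c_l|)^{1/2}$ and $u_l=\mathrm{sgn}(c_l)v_l$, so that $u_lv_l=\rho c_l$.

*Step* 2: *the prior.* For $W=(W_1,\ldots,W_L)\in(\mathbb R^D)^L$, put

$$
Z_l=W_l^{\mathrm T}\Phi,\quad U=\sum_lu_lZ_l,\quad V=\sum_lv_lZ_l,\quad 
g_W=\exp\Big(-\frac12\sum_l\alpha_lZ_l^2\Big),\quad G_W=\int g_W\,d\nu .
$$

Take $q_W=g_W/G_W$, $m_W=\epsilon U/2$ and $s_W=\sin V$. Let $\Pi_0$ be the standard normal law, and give $W$ the prior $\Pi(dW)\propto G_W^{2N}\,\Pi_0(dW)$.

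The factors $G_W$ cancel in the joint law of $W$ and the $2N$ points, which is proportional to $\Pi_0(dW)\prod_ig_W(X_i)\nu(dX_i)$. Given the points, the $W_l$ are therefore independent, with

$$
W_l\sim\mathcal N\{0,(I+\alpha_l\Psi^{\mathrm T}\Psi)^{-1}\}. \tag{S6}
$$

These covariance matrices are at most $I$. With probability tending to one, therefore, $|W_l|^2\le2D$ for every $l$ and $|\sum_lu_lW_l|^2\le2D$. On this event $\|m_W\|_2\le\epsilon$ and $1-G_W\le\sum_l\alpha_l|W_l|^2/(2D)\le1/8$, so $q_W\le2$. Applying Lemma S5 conditionally on $W$ shows that $\|M-I\|\le N^{-\xi}$ with probability tending to one.

*Step* 3: *the sign cannot be detected.* The recorded data are a randomized function of the points, the coins, the values of $\pm U$ on $\mathcal A$, and the values of $V$ on $\mathcal B$. Given the points and coins, these values are jointly centred Gaussian by (S6).

Over all $2N$ points, the values of $U$ and the values of $V$ each have covariance matrix $\sum_lv_l^2M(I+\alpha_lM)^{-1}$, which is at least $I/3$ when $\|M-I\|\le1/2$. Their cross-covariance matrix is

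$$
\sum_lu_lv_lM(I+\alpha_lM)^{-1}=\rho H(M)=\rho I-\rho(I-M)^L\prod_l(I+\alpha_lM)^{-1}.
$$

Since $\mathcal A$ and $\mathcal B$ are disjoint, the term $\rho I$ contributes nothing to the observed block $\Omega$. When $\|M-I\|\le N^{-\xi}$, it follows that

$$
\|\Omega\|_F\le(2N)^{1/2}N^{-\xi L}\le(2/N)^{1/2}.
$$

The points and coins have the same law under both signs. Lemma S4 now shows that the total variation distance between $\mathbb Q_+$ and $\mathbb Q_-$ tends to zero.

*Step* 4: *the estimands are separated.* Let $J(W)=\int Ug_W(7+\sin V)\,d\nu$. Under $\Pi_0$, the vector $Z(x)$ is standard normal for each $x$. Multiplication by $g_W$ changes its variances to $(1+\alpha_l)^{-1}$. Under that law, $U$ and $V$ have covariance $\rho H(1)=\rho$, and $V$ has some variance $\sigma_V^2\le1$. Gaussian integration by parts gives

$$
E_{\Pi_0}(J)=\rho\,e^{-\sigma_V^2/2}\prod_l(1+\alpha_l)^{-1/2}\ge\rho/2 .
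$$

The gradient of $z\mapsto(u^{\mathrm T}z)\exp(-\sum_l\alpha_lz_l^2/2)(7+\sin v^{\mathrm T}z)$ has norm at most $b=8+8L+\alpha^{-1/2}$. By orthonormality, $J$ is Lipschitz in $W$ with constant $bD^{-1/2}$. The Gaussian concentration inequality yields

$$
\Pi_0\{J<\rho/2-2b(2N/D)^{1/2}\}\le e^{-4N}.
$$

Since $G_W\le1$, Jensen's inequality gives $d\Pi/d\Pi_0\le\{E_{\Pi_0}(G_W)\}^{-2N}\le e^{2N}$. Moreover $b(N/D)^{1/2}=o(\rho)$. Hence $J\ge\rho/3$ with $\Pi$-probability tending to one.

*Step* 5: *bounding the density below.* If $g_W(x)<1/2$, then $Z_l(x)^2>8\log N$ for some $l$. By (S6),

$$
E_\Pi\{\nu(g_W<1/2)\}\le2LN^{-4}.
$$

Keep the prior, but replace $g_W$ by $\max(g_W,1/2)$ in the definition of $q_W$ and renormalize. The new density lies in $[1/2,2]$. Its $L^1$-distance from the old one is at most $2\nu(g_W<1/2)$, so each of $\mathbb Q_\pm$ changes by $O(N^{-3})$ in total variation. The integral $J$ changes by at most $4\|U\|_2\,\nu(g_W<1/2)^{1/2}=O_p(N^{-2})$, and the new normalizing constant is at most one.

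Lemma S3 therefore applies with $\Delta=\epsilon\rho/8$. Since $\rho\ge(\log N)^{1-L}/c$, the first assertion follows. For the second, take $\alpha=1/(8L^2)$ and omit Step 5. □

### S1·4. *Proof of the lower bounds in Theorem* 1

Take $p=1$, $\pi(x)=1/2$ and standard normal errors. Le Cam's two-point argument with $m=\pm N^{-1/2}/2$ gives $R_N(d)\ge N^{-1/2}/c$. We may therefore assume that $t=\mu_{\lceil N^{1+\delta}\rceil}\ge N^{-1}$.

Consider the periodic case. The eigenvalue at frequency $h\in\mathbb Z^d$ is $\prod_{j:h_j\ne0}\gamma_j(2\pi|h_j|)^{-2\ell}$. A frequency with eigenvalue at least $t$ has at most $\log N$ nonzero coordinates. For large $N$ there is thus an $s\ge1$ such that the set $\mathcal E$ of such frequencies with exactly $s$ nonzero coordinates has size $D\ge N^{1+\delta/2}$.

The set $\mathcal E$ is invariant under sign changes of coordinates. The associated real orthonormal functions satisfy $\Phi(x)^{\mathrm T}\Phi(y)=f(x-y)$, where

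$$
f(z)=\frac1D\sum_{h\in\mathcal E}\prod_j\cos(2\pi h_jz_j).
$$

In particular, $|\Phi|=1$. We verify the last condition of (2) in two cases.

Suppose first that $s>(\log N)/43$. Choose an absolute constant $r\ge48$ such that $\int_0^1|\cos2\pi z|^r\,dz\le e^{-129}$. Jensen's inequality gives $\int|f|^r\,d\nu\le e^{-129s}\le N^{-3}$.

Suppose next that $s\le(\log N)/43$. Write $f=\sum_{|S|=s}f_S$, grouping frequencies by their support $S$. The number $D_S$ of members of $\mathcal E$ with support $S$ satisfies

$$
D_S\le t^{-3/4}\Big\{2\sum_{h\ge1}(2\pi h)^{-3/2}\Big\}^s\le N^{3/4}.
$$

Since $|f_S|\le D_S/D$ and $\sum_SD_S=D$, we have $\sum_Sf_S^2\le N^{-1/4}$ everywhere. Each $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. For such functions, symmetrization in each coordinate followed by Bonami's inequality (O'Donnell, 2014, Ch. 9 and §10.4) gives

$$
\Big\|\sum_{|S|=s}f_S\Big\|_q\le\{4(q-1)\}^{s/2}\,\Big\|\Big(\sum_Sf_S^2\Big)^{1/2}\Big\|_q\qquad(q\ge2).
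$$

Thus $\|f\|_{48}\le14^sN^{-1/8}\le N^{-1/16}$. Because $|f|\le1$, we again obtain $\int|f|^r\,d\nu\le N^{-3}$.

Every function in the span of these $D$ eigenfunctions with $L^2$-norm at most $t^{1/2}$ belongs to $\mathcal F$. Proposition 1, with $\delta/2$ in place of $\delta$, proves (i).

The nonperiodic unit ball contains the periodic one, because the difference of the product kernels is positive semidefinite. By (S3) and (S4), the periodic eigenvalue of rank $\lceil N^{1+\delta}\rceil$ is at least $c^{-\omega}t=N^{-o(1)}t$. Part (ii) follows from (i). □

### S1·5. *Proof of Theorem* 2

We first construct weights with which $\hat w$ can be compared. They depend on the true propensity score, and are modelled on the self-balancing walk of Alweiss et al. (2021). Write $w_i^*=1/\pi(X_i)$.

LEMMA S6. *Let $\chi$ be a finite vector of functions with $\sup_x|\chi(x)|^2\le\epsilon\le1/(2C)$. There are weights $w^\circ$ such that, for every $i$, every component $\chi_j$ and every square-integrable $f$,*

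$$
E\{T_i(w_i^\circ-w_i^*)^2\}\le2C^2\epsilon,\qquad 
E\{S_N(w^\circ,\chi_j)\}\le\frac{2C}{N^2},\qquad 
E\{S_N(w^\circ,f)\}\le\frac{2C}{N}E\{f(X)^2\}.
$$

*Proof.* Put $z_0=0$, and define recursively

$$
w_i^\circ=w_i^*\{1-z_{i-1}^{\mathrm T}\chi(X_i)\},\qquad a_i=T_iw_i^\circ-1,\qquad z_i=z_{i-1}+a_i\chi(X_i).
$$

Let $\Sigma=E\{\chi(X)\chi(X)^{\mathrm T}\}$, so that $0\preceq\Sigma\preceq I$. Given the past and $X_i=x$, and with $s=z_{i-1}^{\mathrm T}\chi(x)$, the variable $a_i$ has mean $-s$ and second moment $s^2+(1-s)^2\{1/\pi(x)-1\}$. In particular, $E(z_i)=0$ for all $i$.

We show by induction that $M_i=E(z_iz_i^{\mathrm T})\preceq2CI$. If this holds for $i-1$, then $E(s^2)\le2C\epsilon\le1$ for every $x$, and so $E(a_i^2\mid X_i)\le2C$. Therefore

$$
M_i\preceq(I-\Sigma)M_{i-1}(I-\Sigma)+2C\Sigma\preceq2C\{(I-\Sigma)^2+\Sigma\}\preceq2CI .
$$

This proves the first two bounds.

For the third, put $\Delta_i(f)=\sum_{l\le i}a_lf(X_l)$ and $\mathcal Kf=\chi^{\mathrm T}E\{\chi(X)f(X)\}$. The conditional mean of $\Delta_i(f)$ given the past is $\Delta_{i-1}(f-\mathcal Kf)$, and its expected conditional variance is at most $2CE\{f(X)^2\}$. The operator $I-\mathcal K$ is a contraction in mean square. Induction gives $E\{\Delta_i(f)^2\}\le2Ci\,E\{f(X)^2\}$. □

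Suppose that $d<\infty$ or $\gamma_j\to0$. For $t>0$, define

$$
D(t)=\#\{j:\mu_j\ge t\},\qquad A(t)=\sup_{s\ge t}sD(s),\qquad Q_t=\sum_{j:\mu_j\ge t}\phi_j^2 .
$$

The function $Q_t$ does not depend on the choice of basis within eigenspaces.

LEMMA S7. *We have $\|tQ_t\|_2\le\Gamma A(t)$, where $\Gamma^2=\prod_{j\ge1}\{1+\gamma_j^2\int_0^1k(x,x)^2\,dx\}$.*

*Proof.* Expand $Q_t^2$ over pairs of multi-indices $h,h'$ in the product basis. Let $S$ be the intersection of their supports, and let $h_S,h'_S$ be their restrictions to $S$. Independence of the coordinates under $\nu$ gives $\int\phi_h^2\phi_{h'}^2\,d\nu=\int\phi_{h_S}^2\phi_{h'_S}^2\,d\nu$.

Given $h_S$, there are at most $D(t/\mu_{h_S})\le A(t)\mu_{h_S}/t$ choices of $h$, and likewise for $h'$. Hence

$$
\|tQ_t\|_2^2\le A(t)^2\sum_S\int\Big(\sum_{h:\,\mathrm{supp}(h)=S}\mu_h\phi_h^2\Big)^2d\nu .
$$

By Mercer's theorem, the inner sum equals $\prod_{j\in S}\gamma_jk(x_j,x_j)$. Summing over $S$ proves the lemma. □

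LEMMA S8. *Suppose that $D$ orthonormal eigenfunctions have eigenvalues at least $t$, and that their normalized vector $\Phi$, defined as in Proposition 1, satisfies $\int|\Phi|^4\,d\nu\le B^2$. There is an absolute constant $c$ such that, if $D\ge cB^2$ and $N\ge10$, then*

$$
R_N(d)\ge(cB)^{-1}\min(t^{1/2},D^{1/2}/N).
$$

*Proof.* This is a version of the mixture bound of Robins et al. (2009). Put $\bar\Phi=\Phi/|\Phi|$, with $\bar\Phi=0$ where $\Phi=0$, and let $\epsilon=\min\{t^{1/2},D^{1/2}/(15N)\}$. In Lemma S3, take $W$ standard normal in $\mathbb R^D$ and

$$
q_W=1,\qquad m_W=\epsilon W^{\mathrm T}\Phi/2,\qquad s_W=e^{-1/2}\sin(W^{\mathrm T}\bar\Phi).
$$

The controls can be generated by retaining point $i$ of $\mathcal B$ with probability $(3+\sin V_i)/4$, where $V_i$ is $W^{\mathrm T}\bar\Phi(X_i)$ plus independent standard normal noise. Given the points and coins, the outcomes and the $V_i$ are jointly Gaussian. The diagonal covariance blocks are at least $I$, and the off-diagonal block satisfies $E\|\Omega\|_F^2\le\epsilon^2N^2/D$. By Lemma S4, the total variation distance is at most $1/10$.

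Next, $\int m_W(7+s_W)\,d\nu=\epsilon J/2$, where

$$
J=\int|\Phi|\,f(W^{\mathrm T}\bar\Phi)\,d\nu,\qquad f(z)=z(7+e^{-1/2}\sin z).
$$

Since $\int|\Phi|^2\,d\nu=1$, Hölder's inequality gives $E(J)=e^{-1}\int|\Phi|\,d\nu\ge(eB)^{-1}$. The gradient of $J$ is $\int\Phi f'(W^{\mathrm T}\bar\Phi)\,d\nu$. Bessel's inequality and the Gaussian Poincaré inequality thus give $\mathrm{var}(J)\le81/D$.

For $D\ge cB^2$, Chebyshev's inequality shows that $J\ge(6B)^{-1}$ and $|W|^2\le4D$ with probability at least $9/10$. The second inequality implies $m_W\in\mathcal F$, so Lemma S3 applies. □

*Proof of Theorem* 2. *Sufficiency.* Let $A=\sup_nn\mu_n^*<\infty$. Then $A(t)\le A$ in every dimension. Since $\mu_j^*\ge\lambda_1\gamma_j$, we also have $\gamma_j=O(1/j)$, and so $\Gamma<\infty$.

Fix $\epsilon\le1/(2C)$. For $b=0,1,\ldots$, put $t_b=2^b/N$, and let block $b$ consist of the indices $j\le N$ with $t_b\le\mu_j<2t_b$. For such $j$, define

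$$
\tilde\phi_j=\phi_j\,I(t_bQ_{t_b}\le2^{b/3}),\qquad \chi_j=(\epsilon t_b2^{-2b/3}/5)^{1/2}\,\tilde\phi_j .
$$

Then $|\chi|^2\le(\epsilon/5)\sum_b2^{-b/3}\le\epsilon$. Let $w^\circ$ be the weights of Lemma S6, and apply its second bound to $\tilde\phi_j$ and its third to $\phi_j-\tilde\phi_j$. Block $b$ contributes to $NE\{\sum_{j\le N}\mu_jS_N(w^\circ,\phi_j)\}$ at most

$$
c\epsilon^{-1}2^{-b/3}t_bD(t_b)+c\int t_bQ_{t_b}\,I(t_bQ_{t_b}>2^{b/3})\,d\nu .
$$

By Lemma S7, this is at most

$$
c\epsilon^{-1}2^{-b/3}t_bD(t_b)+c\min\{t_bD(t_b),\,2^{-b/3}\Gamma^2A^2\}. \tag{S7}
$$

The indices with $\mu_j<N^{-1}$ contribute at most

$$
2C^2\sum_{j\le N}\min(\mu_j,N^{-1}). \tag{S8}
$$

The sum of (S7) over $b$, the quantity (S8), $E\{V_N(w^\circ)\}$ and $N\zeta_N$ are all bounded uniformly in $N$ and $d$. Thus $E\{F_N(\hat w)\}\le E\{F_N(w^\circ)\}\le c/N$, and Lemma S1 gives the rate.

*Efficiency.* Suppose that $d=\infty$ and $n\mu_n\to0$. Then $N\zeta_N\to1$, the quantity (S8) tends to zero, and $tD(t)\to0$ as $t\to0$. The sum of (S7) tends to zero by dominated convergence. Moreover, $V_N(w^*)$ converges in probability to $V=E\{1/\pi(X)\}$. Since $\epsilon$ is arbitrary, comparison with $w^\circ$ gives

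$$
N\sum_{j\le N}\mu_jS_N(\hat w,\phi_j)+V_N(\hat w)\le V+o_p(1). \tag{S9}
$$

In particular, $V_N(\hat w)=O_p(1)$ and $S_N(\hat w,\phi_j)=o_p(1)$ for each $j$. Approximating $1/\pi(\cdot)$ in $L^2(\nu)$ by finite combinations of the $\phi_j$ shows that $N^{-1}\sum_i(T_i\hat w_i-1)w_i^*=o_p(1)$. Expanding the square then gives

$$
0\le\frac1N\sum_iT_i(\hat w_i-w_i^*)^2=V_N(\hat w)-V+o_p(1).
$$

Together with (S9), this shows that both this mean square and the first term of (S9) are $o_p(1)$. By (S2) and $N\mu_{N+1}\to0$, the first term of (S1) is $o_p(N^{-1/2})$. Conditioning on the treatments and covariates shows that replacing $\hat w$ by $w^*$ in the second term changes it by $o_p(N^{-1/2})$. This proves (3).

*Necessity.* Suppose that $n\mu_n^*$ is unbounded. We find systems as in Lemma S8 with $B$ fixed and $tD\to\infty$.

If $j\gamma_j$ is unbounded, take the functions $e_1(x_1),\ldots,e_1(x_D)$, with $t=\lambda_1\gamma_D$ and $B^2=\int_0^1e_1^4$.

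Otherwise $\Gamma<\infty$. For $d=\infty$ the function $tD(t)$ is unbounded, so there are eigenvalues $t$ with $tD(t)=A(t)\to\infty$. Take all $D=D(t)$ eigenfunctions with eigenvalue at least $t$. They depend on finitely many covariates, and $\int|\Phi|^4\,d\nu\le\Gamma^2$ by Lemma S7.

In either case, put $N=\lceil(D/t)^{1/2}\rceil$. Lemma S8 gives $N(R_N^*)^2\ge(tD)^{1/2}/c\to\infty$. □

### S1·6. *Proof of Corollary* 1

(i) If $\gamma_j\to0$, then $\mu_n^*\to0$ and Theorem 1 applies. Otherwise, Lemma S8 with the functions $e_1(x_1),\ldots,e_1(x_D)$ and $D=N^2$ bounds $R_N^*$ away from zero.

(ii) We have $\mu_n^*\ge\lambda_1\gamma_n=n^{-\beta+o(1)}$. For $s>\max(1/\beta,1/2)$,

$$
\sum_n(\mu_n^*)^s=\prod_j\Big(1+\gamma_j^s\sum_r\lambda_r^s\Big)<\infty, \tag{S10}
$$

so $\mu_n^*=O(n^{-1/s})$. Apply Theorem 1 with $\delta$ arbitrarily small.

(iii) Take $d=\infty$ in the definition of $D(t)$. We treat the numbers $(\gamma_j\lambda_r)^{-1}$ as primes, and follow the classical upper bound for sums of multiplicative functions (Hall & Tenenbaum, 1988). Let $\vartheta(y)$ be the sum of $\log\{(\gamma_j\lambda_r)^{-1}\}$ over the pairs $(j,r)$ with $(\gamma_j\lambda_r)^{-1}\le y$.

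By hypothesis, $\#\{j:\gamma_j^{-1}\le z\}\le cz/\log(2+z)$, and the set is empty for $z<1$. Hence

$$
\vartheta(y)\le cy\sum_r\lambda_r\{1+\log(1/\lambda_r)\}\le cy .
$$

Write $\log x=\log(1/\mu_h)+\log(x\mu_h)$, and expand the first logarithm over the support of $h$. Removing the corresponding coordinate from $h$ in each term gives

$$
D(1/x)\log x\le\sum_{h:\,\mu_h\ge1/x}\{\vartheta(x\mu_h)+x\mu_h\}\le cx\sum_{h:\,\mu_h\ge1/x}\mu_h\le cx\prod_{j\le cx}(1+\kappa\gamma_j).
$$

Thus $tD(t)\le c\exp(\Lambda_{\lceil c/t\rceil})$ for small $t$. It follows that $n\mu_n^*$ is bounded if $\Lambda_d$ is bounded above, and that it tends to zero if $\Lambda_d\to-\infty$.

Conversely, suppose that $\mu_n^*\le A/n$, and put $s=1+1/\log d$ for a large integer $d$. The left-hand side of (S10) is then at most $c\log d$. Take logarithms, and use $\log(1+y)\ge y-y^2$ and $y^s\ge y-(s-1)y\log(1/y)$, to obtain

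$$
\log\log d+c\ge\kappa\sum_{j\le d}\gamma_j-\frac1{\log d}\sum_{j\le d}\sum_r\gamma_j\lambda_r\log\frac1{\gamma_j\lambda_r}.
$$

Since $\gamma_j\log(1/\gamma_j)=O(1/j)$, the double sum is $O(\log d)$. Hence $\Lambda_d$ is bounded above, and Theorem 2 completes the proof. □
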